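# A SHORT PROOF OF THE RATE OF CONVERGENCE OF LOGSPLINE SPECTRAL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian linear process whose coefficients satisfy $\sum_j|a_j||j|^p<\infty$ for some $p>1/2$ and whose spectral density is positive. Its log spectral density is estimated from $T$ observations by maximizing Whittle's likelihood over splines of degree $m\ge p$ with $K$ pieces of equal length. We give a short proof of the theorem of Kooperberg, Stone and Truong that the $L_2$ error is $O_P(\sqrt{K/T}+K^{-p})$, assuming that $K^2=o(T)$. The proof uses one likelihood equation and one variance bound. Since the square of a spline is again a piecewise polynomial, that bound controls both the score and the curvature of the likelihood.

**Keywords.** Likelihood equation; periodogram; piecewise polynomials; rate of convergence; Whittle likelihood.

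## 1. INTRODUCTION

Suppose that $X_0,\dots,X_{T-1}$ are observed from a stationary time series with a positive spectral density $f$. The logspline method fits a polynomial spline to $\varphi=\log f$ by maximizing Whittle's approximate likelihood, which is formed from the periodogram.

Kooperberg, Stone and Truong (1995a) developed this method, and Kooperberg, Stone and Truong (1995b) found its $L_2$ rate of convergence for Gaussian linear processes and equally spaced knots. Their proof follows Stone (1986, 1994) and has three stages. The maximizer of the expected log-likelihood is first compared with $\varphi$. Consistency is then derived from an approximation of the periodogram by independent variables, an exponential inequality and a covering argument. Finally, the rate comes from a bound on the score and a separate uniform bound on the random Hessian.

The most economical earlier approach known to us is the theory of concave extended linear models of Huang (2001). Huang and Su (2021) extended it to penalized splines and, in Section S.3 of their supplement, to spectral estimation; they state their results for integer $p$. In that approach one theorem locates the maximizer of the expected log-likelihood, and a second compares the estimate with this maximizer. Three hypotheses must then be verified: quadratic behavior of the expected log-likelihood, a bound on the score, and a curvature bound for the random log-likelihood that holds uniformly on a ball in the supremum norm (their Conditions 3.1 and 3.2).

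Here we compare the estimate directly with a spline that approximates $\varphi$. If $h$ is the difference between the two, the likelihood equation in the direction $h$ leads to an inequality in which the centered, normalized periodogram is paired only with $h$ and $h^2$. Both are piecewise polynomials of at most twice the degree of the splines. A single projection of the periodogram therefore controls both terms, and its size follows from the variance of a Gaussian quadratic form. The inequality holds however large $h$ may be. Thus the proof needs no expected log-likelihood, no localization or preliminary consistency, and no separate probabilistic bound on the Hessian. Independent approximations, exponential inequalities and coverings also drop out. The only result quoted about splines is the classical approximation theorem that the earlier proofs use as well.

Several ingredients are borrowed. Comparing the supremum and $L_2$ norms on the fitting space is standard; see Stone (1986) and Barron and Sheu (1991). Global curvature bounds that weaken with the size of the increment, such as (7) below, are in the spirit of Bach (2010); see Kuchibhotla (2018) for related deterministic inequalities. The treatment of periodogram averages as Gaussian quadratic forms is also standard; see, for example, Comte (2001). Our contribution is the reduction of the whole problem to one projection, in Lemma 4.

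## 2. STATEMENT OF RESULTS

### 2.1 *Preliminaries*

Fix $p>1/2$. The assumptions on the process are those of Kooperberg, Stone and Truong (1995b).

CONDITION 1. *$X_t=\sum_{j=-\infty}^\infty a_jZ_{t-j}$, where the $Z_j$ are independent $N(0,\sigma^2)$ variables and $\sum_j|a_j||j|^p<\infty$.*

The autocovariances are $\gamma(u)=\sigma^2\sum_j a_ja_{j-u}$, and the spectral density is the even, $2\pi$-periodic function
$$f(\lambda)=\frac1{2\pi}\sum_u\gamma(u)e^{-iu\lambda}.$$

CONDITION 2. $\min f>0$.

Put $\varphi=\log f$. Write $p=r+\alpha$, where $r$ is an integer and $0<\alpha\le1$. We call a function *$p$-smooth* if its $r$th derivative exists and is Hölder continuous with exponent $\alpha$. The $L_2$ and supremum norms on $[0,\pi]$ are denoted by $\|\cdot\|$ and $\|\cdot\|_\infty$.

### 2.2 *Polynomial Splines*

Given a nonrandom positive integer $K=K_T$, divide $[0,\pi]$ into the intervals $A_v=[(v-1)\pi/K,v\pi/K)$, $1\le v\le K$, with $\pi$ added to the last one. Let $\mathcal P_d$ consist of the functions that agree on each $A_v$ with a polynomial of degree at most $d$. This space has dimension $(d+1)K$.

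Fix integers $m\ge p$ and $-1\le q<m$. The spline space $S_T$ consists of the members of $\mathcal P_m$ having $q$ continuous derivatives, with no continuity required if $q=-1$. Its dimension $J$ satisfies $K\le J\le(m+1)K$. The fitting space is
$$S_T^\circ=\{g\in S_T:\ g'(0)=g'''(0)=g'(\pi)=g'''(\pi)=0\}.$$

CONDITION 3. $J^2=o(T)$.

The original theorem makes the stronger assumption that $J^2=o(T^{1-\epsilon})$ for some $\epsilon>0$. The present growth condition also appears in Huang and Su (2021). We do not assume that $J\to\infty$.

### 2.3 *Maximum Likelihood Estimation*

The periodogram is
$$I(\lambda)=\frac1{2\pi T}\Big|\sum_{t=0}^{T-1}e^{-i\lambda t}X_t\Big|^2 .$$
For $1\le k\le n=[T/2]$, let $\lambda_k=2\pi k/T$, and let $w_k=1$ if $\lambda_k<\pi$ and $w_k=1/2$ if $\lambda_k=\pi$. Whittle's log-likelihood is
$$\ell(g)=-\sum_{k=1}^n w_k\big[g(\lambda_k)+I(\lambda_k)e^{-g(\lambda_k)}\big].$$
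A maximizer $\widehat\varphi$ of $\ell$ over $S_T^\circ$ is called a maximum likelihood estimate of $\varphi$.

### 2.4 *Rate of Convergence*

The following statement contains the theorem of Kooperberg, Stone and Truong (1995b).

THEOREM. *Under Conditions 1–3, for every sufficiently large $T$ there is almost surely exactly one maximum likelihood estimate $\widehat\varphi$, and*
$$\|\widehat\varphi-\varphi\|=O_P\big(\sqrt{J/T}+J^{-p}\big).$$

The two terms balance when $J$ has the order of $T^{1/(2p+1)}$, a choice that satisfies Condition 3 because $p>1/2$.

COROLLARY. *Under Conditions 1 and 2, if $J/T^{1/(2p+1)}$ stays between two positive constants, then $\|\widehat\varphi-\varphi\|=O_P(T^{-p/(2p+1)})$.*

## 3. PROOFS

Sections 3.1–3.3 supply an approximating spline, the existence of the estimate and a variance bound. Section 3.4 derives the rate from the likelihood equation. Conditions 1–3 are in force throughout.

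For real functions $u$ and $v$ defined at $\lambda_1,\dots,\lambda_n$, put
$$\langle u,v\rangle=\frac1T\sum_{k=1}^n w_ku(\lambda_k)v(\lambda_k),\qquad \|u\|_T^2=\langle u,u\rangle ,$$
so that $\|1\|_T\le1$. Since $|j-k|\le(1+|j|)(1+|k|)$, Condition 1 gives
$$\sum_u|u|^p|\gamma(u)|\le\sigma^2\Big(\sum_j(1+|j|)^p|a_j|\Big)^2<\infty. \tag{1}$$
Let $\Gamma$ be the covariance matrix of $\mathbf X=(X_0,\dots,X_{T-1})^\top$. As $\mathbf x^\top\Gamma\mathbf x=\int_{-\pi}^{\pi}|\sum_t x_te^{it\lambda}|^2f(\lambda)\,d\lambda$, Parseval's identity gives
$$2\pi(\min f)|\mathbf x|^2\le\mathbf x^\top\Gamma\mathbf x\le2\pi(\max f)|\mathbf x|^2,\qquad\mathbf x\in\mathbb R^T. \tag{2}$$

### 3.1 *The Bias*

We use the Jackson-type theorem for periodic splines (Schumaker, 1981, Chapter 8) in the following form. *Let $u$ be $2\pi$-periodic and $p$-smooth on $\mathbb R$, and let $m\ge p$. There are positive constants $C$ and $\delta_0$ such that, for every $2\pi$-periodic knot sequence with gaps at most $\delta\le\delta_0$, some $2\pi$-periodic spline of degree at most $m$ and class $C^{m-1}$ with these knots is uniformly within $C\delta^p$ of $u$.* The boundary conditions are met by symmetrizing, as in Kooperberg, Stone and Truong (1995b).

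LEMMA 1. *There are a constant $M_1$ and nonrandom splines $s=s_T\in S_T^\circ$ such that $\|s-\varphi\|_\infty\le M_1K^{-p}$.*

PROOF. By (1), the Fourier series of $f$ can be differentiated $r$ times term by term. The bound $|e^{ix}-e^{iy}|\le2|x-y|^\alpha$ then shows that $f$ is $p$-smooth on $\mathbb R$. By Condition 2, so is $\varphi$.

For large $K$, take as knots the points $k\pi/K$ that are not multiples of $\pi$. The gaps are at most $2\pi/K$, so there is a periodic spline $s_0$ within $C(2\pi/K)^p$ of $\varphi$. Since $\varphi$ is even and the knots are symmetric, $s(\lambda)=[s_0(\lambda)+s_0(-\lambda)]/2$ is another such spline. It is symmetric about $0$ and about $\pi$, and it is a polynomial near each of these points. Its odd derivatives therefore vanish there, so its restriction to $[0,\pi]$ lies in $S_T^\circ$. For the finitely many remaining values of $K$, take $s=0$ and enlarge $M_1$. □

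### 3.2 *Existence and Uniqueness*

LEMMA 2. *There is a constant $M_2$, depending only on $m$, such that if $T\ge M_2K$, then*
$$\|g\|\le M_2\|g\|_T\quad\text{and}\quad\|g\|_\infty\le M_2\sqrt K\,\|g\|_T,\qquad g\in\mathcal P_m .$$

PROOF. Let $\mu_v=\sup_{A_v}|g|$. Differentiation is a bounded operator on the polynomials of degree at most $m$ on $[0,1]$. By rescaling, $|g'|\le cK\mu_v$ inside $A_v$, where $c\ge1$ depends only on $m$. Hence $|g|\ge\mu_v/2$ on an open subinterval of $A_v$ of length $1/(2cK)$. If $T\ge8\pi cK$, this subinterval contains at least $T/(4\pi cK)-1\ge T/(8\pi cK)$ of the $\lambda_k$, each with weight one. Therefore
$$\sum_v\mu_v^2\le32\pi cK\|g\|_T^2 .$$
Both claims follow, because $\|g\|^2\le(\pi/K)\sum_v\mu_v^2$ and $\|g\|_\infty^2\le\sum_v\mu_v^2$. □

From now on let $T$ be so large that $T\ge M_2K$. By (2), the Gaussian vector $\mathbf X$ has a density. The equation $I(\lambda_k)=0$ confines $\mathbf X$ to a proper subspace, so almost surely every $I(\lambda_k)$ is positive.

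For $y>0$, the function $x\mapsto x+ye^{-x}$ is strictly convex and tends to $+\infty$ as $|x|\to\infty$. Almost surely, then, $-\ell$ has these two properties as a function of the vector $(g(\lambda_1),\dots,g(\lambda_n))$, and it has exactly one minimizer on each linear subspace of $\mathbb R^n$. By Lemma 2, this vector determines $g\in S_T^\circ$. This proves the existence and uniqueness of $\widehat\varphi$.

### 3.3 *The Variance*

Put $W=I/f$. Identify functions with their values at the $\lambda_k$, and let $\Pi$ be the orthogonal projection onto $\mathcal P_{2m}$ for the inner product $\langle\cdot,\cdot\rangle$. Note that the degree is $2m$. Define $\Delta=\|\Pi(W-1)\|_T$. Then
$$|\langle W-1,u\rangle|\le\Delta\|u\|_T,\qquad u\in\mathcal P_{2m}. \tag{3}$$
This holds for every sample, so $u$ may depend on the data.

LEMMA 3. $\|EW-1\|_\infty=O(T^{-1/2})$ *and* $E\Delta^2=O(K/T)$.

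PROOF. Expanding the square in the periodogram gives $EI(\lambda)=(2\pi)^{-1}\sum_{|u|<T}(1-|u|/T)\gamma(u)e^{-iu\lambda}$. Hence
$$2\pi|EI(\lambda)-f(\lambda)|\le\sum_u\min(1,|u|/T)\,|\gamma(u)|\le T^{-1/2}\sum_u|u|^{1/2}|\gamma(u)|,$$
and the first claim follows from (1) and Condition 2.

Next we show that, for every nonrandom real function $u$,
$$\operatorname{var}\langle I,u\rangle\le(\max f)^2\,\|u\|_T^2/T. \tag{4}$$
Put $c_k=c_{T-k}=u(\lambda_k)$ for $1\le k\le n$. The vectors $\mathbf e_k=T^{-1/2}(e^{2\pi ikt/T})_{0\le t<T}$ are orthonormal, and $\mathbf e_{T-k}=\overline{\mathbf e}_k$. Thus
$$Q=\frac1{4\pi T}\sum_{k=1}^{T-1}c_k\mathbf e_k\mathbf e_k^*$$
is a real symmetric matrix with $\langle I,u\rangle=\mathbf X^\top Q\mathbf X$ and $\operatorname{tr}Q^2=\|u\|_T^2/(8\pi^2T)$. By the variance formula for a Gaussian quadratic form and (2),
$$\operatorname{var}(\mathbf X^\top Q\mathbf X)=2\operatorname{tr}\big[(\Gamma^{1/2}Q\Gamma^{1/2})^2\big]\le2(2\pi\max f)^2\operatorname{tr}Q^2,$$
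which is (4).

Now let $u_1,\dots,u_d$ be an orthonormal basis of the range of $\Pi$, where $d\le(2m+1)K$. Bessel's inequality and (4) give
$$E\Delta^2=\sum_{j=1}^d\Big[\langle EW-1,u_j\rangle^2+\operatorname{var}\langle I,u_j/f\rangle\Big]\le\|EW-1\|_T^2+\Big(\frac{\max f}{\min f}\Big)^2\frac dT=O\Big(\frac KT\Big).\qquad\square$$

### 3.4 *The Likelihood Equation*

With $s$ as in Lemma 1, put
$$h=\widehat\varphi-s,\qquad b=s-\varphi,\qquad V=8\langle W,b^2e^{3|b|}\rangle .$$
Lemmas 1 and 3 give $EV=O(K^{-2p})$ and $E\Delta^2=O(K/T)$. By Markov's inequality,
$$\Delta=O_P\big(\sqrt{K/T}\big),\qquad V=O_P(K^{-2p}). \tag{5}$$
The main step is the following deterministic inequality.

LEMMA 4. *Whenever $\widehat\varphi$ exists,*
$$\|h\|_T^2\le2\big(1+\|h\|_\infty\big)\big(\Delta\|h\|_T+V\big). \tag{6}$$

PROOF. For all real $x$ and $y$,
$$x(1-e^{-x-y})\ge\frac{x^2}{2+|x|}-8y^2e^{3|y|}. \tag{7}$$
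If $x\ge2|y|$, this follows from $e^{x+y}\ge1+x/2$. If $x\le-2|y|$, it follows from $e^{-x-y}\ge1+|x|/2$. If $|x|<2|y|$, the left side is at least $-6y^2e^{3|y|}$, while $x^2/(2+|x|)\le2y^2$.

Since $h\in S_T^\circ$, the derivative of $\ell(\widehat\varphi+th)$ vanishes at $t=0$. As $Ie^{-\widehat\varphi}=We^{-h-b}$, this says that $\langle1,h\rangle=\langle W,he^{-h-b}\rangle$. Write $H=\|h\|_\infty$. Because $W\ge0$, (7) yields
$$\langle W-1,h\rangle=\langle W,h(1-e^{-h-b})\rangle\ge\frac{\langle W,h^2\rangle}{2+H}-V .$$
Substitute $\langle W,h^2\rangle=\|h\|_T^2+\langle W-1,h^2\rangle$ and rearrange to obtain
$$\|h\|_T^2\le\big\langle W-1,\ (2+H)h-h^2\big\rangle+(2+H)V .$$
The function $(2+H)h-h^2$ belongs to $\mathcal P_{2m}$, and its absolute value is at most $2(1+H)|h|$. Thus (6) follows from (3). □

PROOF OF THE THEOREM. Existence and uniqueness were established in Section 3.2. Put $x=\|h\|_T$ and $L=M_2\sqrt K$. Lemma 2 gives $\|h\|_\infty\le Lx$, so (6) implies
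$$x^2\le2L\Delta\,x^2+2(\Delta+LV)x+2V .$$
By (5) and Condition 3, $L\Delta=O_P(K/\sqrt T)=o_P(1)$. With probability tending to one, therefore, $2L\Delta\le1/2$. In that case $x^2\le4(\Delta+LV)x+4V$, and hence
$$x\le4\Delta+4LV+2\sqrt V .$$
Since $p>1/2$, we have $LV=O_P(K^{1/2-2p})=O_P(K^{-p})$. Together with (5), this shows that $x=O_P(\sqrt{K/T}+K^{-p})$. Finally, by Lemmas 1 and 2 and the inequalities $K\le J\le(m+1)K$,
$$\|\widehat\varphi-\varphi\|\le M_2x+\sqrt\pi\,M_1K^{-p}=O_P\big(\sqrt{J/T}+J^{-p}\big).\qquad\square$$

## REFERENCES

BACH, F. (2010) Self-concordant analysis for logistic regression. *Electron. J. Statist.* 4, 384–414.

BARRON, A. R. and SHEU, C.-H. (1991) Approximation of density functions by sequences of exponential families. *Ann. Statist.* 19, 1347–69.

COMTE, F. (2001) Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli* 7, 267–98.

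HUANG, J. Z. (2001) Concave extended linear modeling: a theoretical synthesis. *Statist. Sinica* 11, 173–97.

— and SU, Y. (2021) Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. *Ann. Statist.* 49, 3383–407. With supplement, arXiv:2105.06367.

KOOPERBERG, C., STONE, C. J. and TRUONG, Y. K. (1995a) Logspline estimation of a possibly mixed spectral distribution. *J. Time Ser. Anal.* 16, 359–88.

—, — and — (1995b) Rate of convergence for logspline spectral density estimation. *J. Time Ser. Anal.* 16, 389–401.

KUCHIBHOTLA, A. K. (2018) Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

SCHUMAKER, L. L. (1981) *Spline Functions: Basic Theory.* New York: Wiley.

STONE, C. J. (1986) The dimensionality reduction principle for generalized additive models. *Ann. Statist.* 14, 590–606.

— (1994) The use of polynomial splines and their tensor products in multivariate function estimation (with discussion). *Ann. Statist.* 22, 118–84.
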